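# Optimal High-Rank Matrix Estimation from Repeated Observations under Rotational Invariant Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix of arbitrary rank is observed $k$ times, each time with independent bi-rotational invariant noise of limiting singular value distribution $\mu$. We determine the minimax mean squared error when the dimensions, and then $k$, tend to infinity. Under a growth condition and an entropy condition on the noise, this error $t$ satisfies $k\,t\,\Phi(\mu_t)\to1$. Here $\Phi$ is the rectangular free Fisher information, and $\mu_t$ is $\mu$ smoothed by Gaussian noise of variance $t$. An iteration of the rectangular rotational invariant estimator attains this limit without any prior on the signal. If $\Phi(\mu)$ is finite, the error is asymptotic to $1/(k\Phi(\mu))$, which is also a lower bound for every $k$. Singular noise spectra allow errors that decay like arbitrarily high powers of $1/k$. If $\mu$ has an atom, finitely many observations make the error vanish.

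## 1 Introduction

In *high-rank denoising* one estimates a large matrix without assuming that it has few significant singular values. Any gain over the raw data must then come from the spectrum of the signal or from that of the noise. We ask how much the noise spectrum is worth when the measurement can be repeated:
$$
\mathbf Y_j=\mathbf S+\mathbf Z_j,\qquad j=1,\dots,k. \tag{1}
$$
The signal $\mathbf S\in\mathbb R^{N\times M}$ is arbitrary, and the $\mathbf Z_j$ are independent copies of a bi-rotational invariant matrix.

**One observation.** A rotational invariant estimator (RIE) keeps the singular vectors of the data and changes its singular values. RIEs were derived for symmetric matrices in [2] and for rectangular Gaussian noise in [3]. Pourkamali and Macris [1] give a formula for general bi-rotational invariant noise and an expression for the Gaussian MMSE. They also suggest a link with rectangular free Fisher information, as in the symmetric case [4]. Recent work on non-Gaussian noise includes [5, 6].

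**Several observations.** For Gaussian noise, the average of the $\mathbf Y_j$ is sufficient. For other noise, averaging loses information. An equivariant estimator is then a function of several noncommuting matrices, and the posterior is a multi-matrix model. For convex Gibbs laws, Jekel [7] shows that conditional expectations converge to their free counterparts, but most noise spectra do not come from convex potentials. The exact results on matrix sensing in [8] need a design that behaves like a Gaussian one, whereas the design in (1) is $k$ copies of the identity. We know of no earlier determination of the optimal error in (1) for general noise.

**Scalar noise.** In a regular location family, the optimal error is asymptotic to $1/(kI)$, with $I$ the Fisher information. Singular densities give faster rates, with a separate limit theory for each type of singularity [9]. The closest relative of our formula is the equation for optimal M-estimation in regression with Gaussian design [10, 11], which involves the classical Fisher information of smoothed noise.

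**Main contributions.**

- We prove that reaching a small error $t$ takes $(1+o(1))/(t\Phi(\mu_t))$ observations (Theorem 1).
  - The same formula covers regular and singular noise spectra.
  - An iterated RIE attains it with $O(k)$ singular value decompositions, and the lower bound holds for all estimators.
- We prove a Cramér–Rao bound for every $k$, with the free Fisher information of [12, 13] in place of the classical one (Theorem 2).
- We show that the error can be far smaller than $1/k$ (Corollary 1), and that an atom in the noise spectrum makes it vanish at finite $k$ (Theorem 3).

Section 2 introduces the model and the algorithm, Section 3 states the results, and Section 4 proves them. Appendix A lists the facts from free probability that we use.

*Notation.* ESD means empirical singular value distribution, and $\bar\mu$ is the symmetrization of $\mu$. A measure and its density share a symbol. An odd function applied to a matrix acts on its singular values. The matrix $\mathbf G$ has i.i.d. $\mathcal N(0,1/N)$ entries, and $h$ denotes differential entropy.

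## 2 Observation Model and Iterated RIE

Let $N\le M$ and $N/M\to\alpha\in(0,1]$. The following assumption is in force throughout.

**Assumption 1.** The law of $\mathbf Z$ is invariant under left and right orthogonal multiplication. Its ESD converges in probability to a compactly supported measure $\mu$, and $\sup_N\mathbb E\|\mathbf Z\|_{\rm op}^p<\infty$ for all $p$.

The minimax error is
$$
\mathcal R_{N,k}=\inf_{\hat{\mathbf S}}\sup_{\mathbf S}\frac1M\,\mathbb E\|\hat{\mathbf S}(\mathbf Y_1,\dots,\mathbf Y_k)-\mathbf S\|_{\rm F}^2 .
$$
For $\mathbf Z=\mathbf G$ it equals $1/k$. We write $\underline{\mathcal R}_k$ and $\overline{\mathcal R}_k$ for its lower and upper limits as $N\to\infty$.

### 2.1 Fisher information and entropy

Define
$$
\Phi(\mu)=\alpha\Big[\frac{\pi^2}{3}\int\mu(r)^3\,dr+\Big(\frac1\alpha-1\Big)^2\int\frac{d\mu(r)}{r^2}\Big],
$$
$$
\chi(\mu)=\alpha\iint\log|r-r'|\,d\bar\mu(r)\,d\bar\mu(r')+(1-\alpha)\int\log|r|\,d\bar\mu(r).
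$$
The second terms are absent when $\alpha=1$, and $\Phi(\mu)=\infty$ if $\mu$ has no density. Let $\mu_t$ be the limiting ESD of $\mathbf Z+\sqrt t\,\mathbf G$, and put
$$
J(t)=t\,\Phi(\mu_t).
$$
In terms of the Gaussian MMSE formula of [1], applied to a signal with spectrum $\mu$, this is $J(1/\lambda)=1-\alpha\lambda\,{\rm MMSE}(\lambda)$.

**Proposition 1.**

1. $\Phi(\mu_t)$ is nonincreasing in $t$ and tends to $\Phi(\mu)$ as $t\downarrow0$.
2. $J$ is continuous and nondecreasing on $(0,\infty)$, takes values in $(0,1]$, and tends to $1$ at infinity.
3. $\frac{d}{dt}\chi(\mu_t)=\frac12\Phi(\mu_t)$ for $t>0$.

In particular,
$$
J(t)\le J(Kt)\le KJ(t)\qquad(K\ge1). \tag{2}
$$

### 2.2 Algorithm

Let $\hat{\mathbf S}$ be a current estimate with error $\mathbf E=\mathbf S-\hat{\mathbf S}$. Let $b$ be a batch of $n$ observations that it has not used. Each residual $\mathbf Y_j-\hat{\mathbf S}=\mathbf Z_j+\mathbf E$, $j\in b$, is an instance of the model of [1]. Let $\phi$ be the RIE that extracts $\mathbf E$ from it, given by (10) below. Let $\beta$ be the limit of $\|\phi(\mathbf Z_j+\mathbf E)\|_{\rm F}^2/\|\mathbf E\|_{\rm F}^2$. The *batch update* is
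$$
\hat{\mathbf S}^+=\hat{\mathbf S}+\frac1{n\beta}\sum_{j\in b}\phi(\mathbf Y_j-\hat{\mathbf S}). \tag{3}
$$
The algorithm has integer parameters $T\ll B$ and three stages.

1. Build a *pilot* estimate from a small fraction of the observations, by averaging and then applying (3) repeatedly with fresh batches.
2. Form $B$ equal batches from the other observations. Set $\hat{\mathbf S}_I$ equal to the pilot for every set $I$ of $B-T$ batches.
3. For each larger set $I$ and each $b\in I$, update $\hat{\mathbf S}_{I\setminus b}$ with batch $b$. Let $\hat{\mathbf S}_I$ be a weighted average of these updates and the pilot. Output the estimate for the set of all batches.

Independent Gaussian noise is added to an estimate before it is updated, and each $\phi$ is replaced by a polynomial approximation. All functions and weights depend only on $\mu$, $\alpha$, $k$ and the desired accuracy. They are specified in Section 4.4.

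## 3 Fundamental Limits

### 3.1 The minimax error

**Assumption 2.** There is $K_0>1$ such that $J(t/K_0)\le J(t)/2$ for all small $t$.

This holds whenever $\Phi(\mu)<\infty$. More generally, it holds whenever $J(t)\asymp t^\gamma\log^{\gamma'}(1/t)$ with $\gamma>0$.

The lower bounds need the noise to have the full entropy allowed by its spectrum. Put $\Delta(\boldsymbol\gamma)=\prod_{i<j}|\gamma_i^2-\gamma_j^2|\prod_i\gamma_i^{M-N}$.

**Assumption 3.** The ordered singular values $\boldsymbol\gamma$ of $\mathbf Z$ have a joint density, and
$$
\liminf_{N\to\infty}\frac{h(\boldsymbol\gamma)+\mathbb E\log\Delta(\boldsymbol\gamma)}{NM}\ge\chi(\mu)>-\infty .
$$

When $\chi(\mu)>-\infty$, this holds for singular values drawn independently from a density $\mu$ of finite differential entropy. The uniform spectral noise of [1] is an example.

**Theorem 1 (Minimax error).** *Let Assumption 2 hold.*

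*(a) For every $\varepsilon>0$ and all large $k$, the algorithm can be tuned so that its error converges, as $N\to\infty$, to a number $t$ with $kJ(t)\le1+\varepsilon$. The error does not depend on $\mathbf S$. The algorithm uses at most $C(\varepsilon,\mu,\alpha)\,k$ singular value decompositions.*

*(b) If Assumption 3 also holds, no estimator does better:*
$$
\lim_{k\to\infty}kJ(\underline{\mathcal R}_k)=\lim_{k\to\infty}kJ(\overline{\mathcal R}_k)=1 .
$$

**Remark 1.** The lower bound uses only Gaussian priors of small variance. The same conclusion therefore holds for the MMSE of a Gaussian signal of any fixed variance.

### 3.2 Regular and singular noise

**Theorem 2 (Cramér–Rao bound).** *Under Assumption 3, for every $k\ge1$ we have $\underline{\mathcal R}_k>0$ and $\underline{\mathcal R}_k\ge1/(k\Phi(\mu))$.*

**Corollary 1.** *Let Assumption 3 hold, and let $\mathcal R_k$ denote either $\underline{\mathcal R}_k$ or $\overline{\mathcal R}_k$.*

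*(a) If $\Phi(\mu)<\infty$, then $k\mathcal R_k\to1/\Phi(\mu)$.*

*(b) Let $\alpha=1$ and $1/3\le\nu<1$. Suppose that $\mu(r)\le C|r-r_0|^{-\nu}$ everywhere, and that $\mu(r)\ge C^{-1}|r-r_0|^{-\nu}$ on an interval with endpoint $r_0$. Then*
$$
\mathcal R_k\asymp\frac1{k\log k}\quad(\nu=\tfrac13),\qquad\qquad \mathcal R_k\asymp k^{-\frac{1+\nu}{2(1-\nu)}}\quad(\nu>\tfrac13).
$$
*The upper bounds hold without Assumption 3.*

The table gives examples for square matrices.

| Limiting noise spectrum | Error of the average | Minimax error |
|---|---|---|
| uniform on $[0,2]$ | $4/(3k)$ | $\sim12/(\pi^2k)$ |
| product of two Gaussian matrices ($\nu=\frac13$) | $1/k$ | $\asymp1/(k\log k)$ |
| sum of two Haar matrices ($\nu=\frac12$) | $2/k$ | $\asymp k^{-3/2}$ |
| product of $\ell\ge3$ Gaussian matrices ($\nu=\frac{\ell-1}{\ell+1}$) | $1/k$ | $\asymp k^{-\ell/2}$ |

The second row is also the spectrum of a sum of $N$ random rank-one factors, a noise model used in [1].

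### 3.3 Noise with atoms

**Theorem 3 (Vanishing error).** *If $\mu$ has an atom, then $\overline{\mathcal R}_k=0$ for all $k\ge k_0(\mu,\alpha)$.*

This covers Haar orthogonal noise and any noise of rank at most $cN$ with $c<1$.

**Remark 2.** We do not determine the exact error at a fixed $k$, or the smallest $k_0$ in Theorem 3. Theorem 1 does not cover atomless spectra that violate Assumption 2.

## 4 Proofs

### 4.1 Resolvent relations

Lowercase letters denote the large-$N$ limits of matrices, in the algebra $(\mathcal M,{\rm tr})$ of Appendix A. Freeness always means freeness over the diagonal algebra $\mathcal D$. The letter $c$ denotes a limit of $\mathbf G$, free from the other terms of the sum in which it appears. We call $x$ a *free summand* of $y$ if $x$ and $y-x$ are free.

For $x\in p_1\mathcal Mp_2$, let $\hat x=x+x^*$, let $\mu_x$ be its singular value distribution, and abbreviate $\Phi(x)=\Phi(\mu_x)$ and $\chi(x)=\chi(\mu_x)$. We use $\langle x,x'\rangle=\alpha\,{\rm Re}\,{\rm tr}(x^*x')$, so that $\|c\|=1$. Let $E_x$ be the conditional expectation onto $W^*(\mathcal D,x)$.

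Fix $y$ and $\zeta\in\mathbb C^+$, and write $E_{\mathcal D}(\zeta-\hat y)^{-1}=(g_1,g_2)$. Then $g_1$ is the Cauchy transform of $\bar\mu_y$, and $g_2=\alpha g_1+(1-\alpha)/\zeta$. Put $u=g_1g_2$. The upper right block of the resolvent is $f_\zeta(y)$, where $f_\zeta(r)=r/(\zeta^2-r^2)$.

If $x$ is a free summand of $y$, fact (F2) gives $\omega_1,\omega_2\in\mathbb C^+$ such that, with $w=\omega_1\omega_2$,
$$
E_x(\zeta-\hat y)^{-1}=\begin{pmatrix}\omega_2(w-xx^*)^{-1}&x(w-x^*x)^{-1}\\ x^*(w-xx^*)^{-1}&\omega_1(w-x^*x)^{-1}\end{pmatrix}. \tag{4}
$$
Set $\mathcal G=\int(w-r^2)^{-1}d\mu_x$ and $m_x={\rm tr}(x^*f_\zeta(y))=w\mathcal G-1$. Taking traces in (4) gives
$$
u=\mathcal G\,(1-\alpha+\alpha w\mathcal G)=\frac{(1+m_x)(1+\alpha m_x)}{w}. \tag{5}
$$
The diagonal blocks satisfy
$$
-{\rm Im}\,\frac{\omega_2}{w-r^2}=\frac{|\omega_2|^2\,{\rm Im}\,\omega_1+r^2\,{\rm Im}\,\omega_2}{|w-r^2|^2}, \tag{6}
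$$
and the same identity with the indices exchanged.

Suppose now that $y=x+x'+\sqrt a\,c$ is a sum of free terms, with $a>0$. Applying (F2) twice gives ${\rm Im}\,\omega_1\ge a|{\rm Im}\,g_2|/\alpha$ and ${\rm Im}\,\omega_2\ge a|{\rm Im}\,g_1|$. With $H=\int|w-r^2|^{-2}d\mu_x$, identity (6) gives
$$
|{\rm Im}\,g_1|\ge|\omega_2|^2H\,{\rm Im}\,\omega_1,\qquad |{\rm Im}\,g_2|\ge|\omega_1|^2\big(\alpha H+(1-\alpha)|w|^{-2}\big){\rm Im}\,\omega_2 .
$$
Use $|{\rm Im}\,g_2|\ge\alpha|{\rm Im}\,g_1|$ in the first inequality, and then multiply the two inequalities. This yields
$$
|g_1|^2\le|\omega_2|^2H\le\frac1a,\qquad H\big(1-\alpha+\alpha|w|^2H\big)\le\frac{\alpha}{a^2}. \tag{7}
$$
In particular, $\mu_y$ has a bounded density.

If $\mu_x$ has a density in $L^3$, define its *score* by
$$
\xi_x(r)=2\mathsf T(r)+\frac{1-\alpha}{\alpha r},\qquad \mathsf T(r)={\rm p.v.}\int\frac{d\bar\mu_x(r')}{r-r'}.
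$$
We also write $\xi_x$ for the element $\xi_x(x)$.

**Lemma 4.1.** *If $\Phi(x)<\infty$, then $\|\xi_x\|^2=\Phi(x)$. Moreover, for $w\notin[0,\infty)$,*
$$
\alpha\int\frac{r\,\xi_x(r)}{w-r^2}\,d\mu_x=\mathcal G\,(1-\alpha+\alpha w\mathcal G). \tag{8}
$$

*Proof.* Symmetrizing the double integral gives $2\int\frac{\mathsf T(r)}{\omega-r}d\bar\mu_x=\big(\int\frac{d\bar\mu_x}{\omega-r}\big)^2$. Since $\mathsf T$ is odd, with $\omega^2=w$ this reads
$$
2\int\frac{r\,\mathsf T(r)}{w-r^2}\,d\mu_x=w\mathcal G^2, \tag{9}
$$
which implies (8). If $\alpha<1$, then $\int r^{-2}d\mu_x<\infty$, and letting $w\uparrow0$ in (9) shows that $\int\mathsf T(r)r^{-1}d\mu_x=0$. The norm formula now follows from the standard identity $\int\mathsf T^2\,d\bar\mu_x=\frac{\pi^2}3\int\bar\mu_x^3$ [12]. ∎

**Lemma 4.2.** *Let $y=x'+\sqrt a\,c$ with $a>0$. For every free summand $x$ of $y$, we have $E_yx=\phi(y)$ with*
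$$
\phi(r)=\frac{{\rm Im}\,m_x(r+i0)}{{\rm Im}\,g_1(r+i0)}. \tag{10}
$$
*Moreover, $E_y(\sqrt a\,c)=a\xi_y$ and $\Phi(y)\le\min(1/a,\Phi(x'))$.*

By (5), $m_x$ is the rectangular R-transform of $\mu_x$ evaluated at $u$. So (10) is the formula of [1].

*Proof.* The element $E_yx$ is an odd function $\phi$ of $y$, and $\phi$ is real because all mixed moments are real. Hence $m_x$ is the Cauchy transform of $\phi\,\bar\mu_y$, which gives (10).

For the summand $x'$, (F2) gives $\omega_1=\zeta-ag_2/\alpha$. Therefore
$$
m_{\sqrt a c}=m_y-m_{x'}=(\zeta-\omega_1)g_1=au/\alpha .
$$
On the real axis ${\rm Im}\,u=\alpha\xi_y\,{\rm Im}\,g_1$, so $E_y(\sqrt a\,c)=a\xi_y$ and $\|\xi_y\|^2\le1/a$. Since $g_1$ is bounded, $\Phi(y)$ is finite, and it equals $\|\xi_y\|^2$.

If $\Phi(x')<\infty$, then (4), (5) and (8) give ${\rm tr}(\xi_{x'}^*f_\zeta(y))=u/\alpha$. Hence $E_y\xi_{x'}=\xi_y$, and $\Phi(y)\le\Phi(x')$. ∎

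Let $\chi_\eta$ be $\chi$ with $\log|\cdot|$ replaced by $\log|\cdot+i\eta|$. Each $\chi_\eta$ is continuous for the norm $\|\cdot\|$, and $\chi_\eta\downarrow\chi$ as $\eta\downarrow0$. Thus $\chi$ is upper semicontinuous.

**Lemma 4.3.** *Let $y_\theta=x+\sqrt\theta\,x'+\sqrt{a(\theta)}\,c$ be a sum of free terms, with $a$ affine and positive on $[0,1]$. Then $\chi(y_1)-\chi(y_0)=\int_0^1\langle\xi_{y_\theta},\dot y_\theta\rangle\,d\theta$.*

*Proof.* Differentiating the trace proves the identity for $\chi_\eta$, with the score replaced by
$$
2\,{\rm Re}\,g_1(r+i\eta)+\frac{(1-\alpha)\,r}{\alpha(r^2+\eta^2)}.
$$
This function tends to $\xi_{y_\theta}$ almost everywhere, and by (7) it is dominated by $|\xi_{y_\theta}|+4a^{-1/2}$. Since $\|\xi_{y_\theta}\|\le a^{-1/2}$ and $\|\dot y_\theta\|$ is integrable, dominated convergence applies. ∎

### 4.2 Proof of Proposition 1

Part 1 follows from Lemma 4.2 and the lower semicontinuity of $\Phi$ under weak convergence.

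For part 2, scaling gives $J(t)=\Phi(\theta z+c)$ with $\theta=t^{-1/2}$. We show that increasing $\theta$ spreads the singular values. Let $\gamma_1\le\dots\le\gamma_N$ be those of $\mathbf X=\theta\mathbf Z+\mathbf G$, with singular vectors $\mathbf u_i,\mathbf v_i$. The function
$$
F(\mathbf X)=\log\mathbb E_{\mathbf Z}\exp\big(N\theta\,{\rm Tr}\,\mathbf X^{\intercal}\mathbf Z-N\theta^2\|\mathbf Z\|_{\rm F}^2/2\big)
$$
is convex and bi-invariant, and $\nabla F=N\theta\,\mathbb E[\mathbf Z\mid\mathbf X]$. As a function of $\boldsymbol\gamma$, it is convex and invariant under permutations and sign changes. Hence $0\le\partial_1F\le\dots\le\partial_NF$. Since
$$
\frac{d}{d\theta}\mathbb E\gamma_i=\mathbb E\,\mathbf u_i^{\intercal}\mathbf Z\mathbf v_i=\frac{\mathbb E\,\partial_iF}{N\theta},
$$
both $\mathbb E\gamma_1$ and all the gaps $\mathbb E(\gamma_{i+1}-\gamma_i)$ are nondecreasing in $\theta$.

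Let $Q_\theta$ be the limiting quantile function. For $\theta'>\theta$, it follows that $Q_{\theta'}-Q_\theta$ is nonnegative and nondecreasing. The two integrals in $\Phi(\theta z+c)$ equal $\int_0^1(Q_\theta')^{-2}$ and $\int_0^1Q_\theta^{-2}$, so both are nonincreasing in $\theta$. Thus $J$ is nondecreasing.

Together with part 1, this gives (2) and continuity. Also $J(t)=\|E_{z+\sqrt tc}\,c\|^2$ lies between $t/(t+\|z\|^2)$ and $1$. Part 3 follows from Lemmas 4.2 and 4.3. ∎

By upper semicontinuity of $\chi$,
$$
2\chi(\mu_t)-2\chi(\mu)\le\Lambda(t):=\int_0^t\Phi(\mu_\sigma)\,d\sigma. \tag{11}
$$
Under Assumption 2, $\Lambda(t)\le2J(t)\log K_0$ for small $t$. In particular $\chi(\mu)>-\infty$, so $\mu$ has no atoms.

### 4.3 Analysis of a batch update

Assumption 2 holds in this subsection and the next. Call an error $e$ *$L$-admissible at level $t$* if
$$
\|e\|^2=t,\qquad\|e\|_{\rm op}^2\le Lt,\qquad e=e'+\sqrt a\,c\ \text{ with }\ a\ge t/L .
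$$
Noise elements not used in building $e$ are free from $e'$ and $c$. Below, $o(1)$ refers to $t\to0$, and is uniform once $\mu$, $\alpha$ and $L$ are fixed.

**Lemma 4.4.** *For free sums $y=z+x'+\sqrt a\,c$, we have $a\sup_\zeta|u|\to0$ as $a\to0$, uniformly in $x'$.*

*Proof.* Apply (7) with $x=z$. It gives $(1-\alpha)H\le a^{-2}$ and $|w|H\le a^{-1}$. Let $q(\delta)$ be the largest $\mu$-mass of an interval of length $2\delta$. Split the integral defining $\mathcal G$ according to whether $|r-\sqrt{|w|}\,|\le\delta$. By Cauchy–Schwarz,
$$
|\mathcal G|\le\sqrt{q(\delta)H}+\frac1{\delta\max(\delta,\sqrt{|w|})}.
$$
By (5), $a|u|\le3\sqrt{q(\delta)}+3a/\delta^2$. Take $\delta=a^{1/4}$ and use that $\mu$ has no atoms. ∎

The next lemma says that the RIE of a small summand depends only on its variance, to leading order.

**Lemma 4.5.** *Let $y$ have a Gaussian summand, and let $x\ne0$ be a free summand of $y$. Suppose that $\epsilon:=\|x\|_{\rm op}^2\sup_\zeta|u|$ is below a small absolute constant. Put $\phi(y)=E_yx$ and $\beta=\|\phi(y)\|^2/\|x\|^2$. Then:*

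*(a) $\phi=(1+O(\epsilon))\|x\|^2\xi_y$ pointwise, $\mu_y$-almost everywhere;*

*(b) $\|E_x\phi(y)-\beta x\|_{\rm op}=O(\epsilon)\,\beta\|x\|_{\rm op}$;*

*(c) $E_x[\phi(y)\phi(y)^*]$ and $E_x[\phi(y)^*\phi(y)]$ have operator norm at most $3\beta\|x\|_{\rm op}^2/\alpha$.*

*Proof.* Let $\rho=\|x\|_{\rm op}$. Whenever $|w|\ge4\rho^2$ we have $|m_x|\le1/3$, so $|uw|\ge4/9$ by (5). For $\epsilon<1/9$ this excludes $|w|=4\rho^2$. Since $|w|\ge({\rm Im}\,\zeta)^2$ and $\mathbb C^+$ is connected, $|w|>4\rho^2$ everywhere. Thus $v=1/w$ satisfies $\rho^2|v|\le9\epsilon/4$.

On this disc, $m_x$, $u$ and $k_r:=v/(1-r^2v)$, for $0\le r\le\rho$, are analytic functions of $v$ and are real for real $v$. Up to factors $1+O(\epsilon)$, their derivatives are $\|x\|^2/\alpha$, $1$ and $1$. Integrating from ${\rm Re}\,v$ to $v$ gives
$$
{\rm Im}\,m_x=(1+O(\epsilon))\frac{\|x\|^2}{\alpha}\,{\rm Im}\,u=(1+O(\epsilon))\frac{\|x\|^2}{\alpha}\,{\rm Im}\,k_r . \tag{12}
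$$
With (10), this proves (a).

By (4), $E_xf_\zeta(y)$ is obtained from $x$ by multiplying each singular value $r$ by $k_r$. By Stieltjes inversion, $E_x\phi(y)$ is obtained in the same way, with multiplier
$$
-\frac1\pi\int\phi(r')\,{\rm Im}\,k_r(r'+i0)\,dr' .
$$
Inversion is justified because $\phi$ and $k_r$ are bounded and $\mu_y$ has a density. Since $-\pi^{-1}{\rm Im}\,m_x=\phi\,\bar\mu_y$, (12) shows that the multiplier is $\frac{\alpha}{\|x\|^2}\int(1+O(\epsilon))\phi^2\,d\bar\mu_y=(1+O(\epsilon))\beta$. This proves (b).

For (c), the denominator in (6) varies by a factor less than $3$ over $0\le r\le\rho$. In either diagonal block, the mean of $r^2$ is at least $\|x\|^2$. So the maximum of (6) is at most $3\rho^2/\|x\|^2$ times its mean. Stieltjes inversion gives
$$
E_x[p_if(\hat y)p_i]\le\frac{3\rho^2}{\|x\|^2}\,E_{\mathcal D}[p_if(\hat y)p_i]
$$
for continuous $f\ge0$, and hence for bounded Borel $f\ge0$. Take $f=\phi^2$. ∎

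**Lemma 4.6.** *If $e$ is $L$-admissible at level $t$ and $z$ is unused, then*
$$
\chi(z+e)=\chi(\mu_t)+o(J(t)),\qquad \beta:=\frac{\|E_{z+e}\,e\|^2}{t}\ge(1-o(1))J(t).
$$

*Proof.* Write $e=e'+\sqrt a\,c$ and $t'=\|e'\|^2=t-a$. Note that $\|e'\|_{\rm op}=\|E_{e'}e\|_{\rm op}\le\sqrt{Lt}$. By Lemma 4.4, Lemma 4.5 applies to all the sums below with parameter at most some $\epsilon=o(1)$. For $\sigma\ge0$, consider the two paths
$$
y_\theta^\pm=z+\sqrt\theta\,e'+\big(a+\sigma+(1-\theta)(1\pm C\epsilon)t'\big)^{1/2}c .
$$
By Lemmas 4.2 and 4.5(a), the integrand in Lemma 4.3 is
$$
\tfrac12\,t'\,\Phi(y^\pm_\theta)\,\big[O(\epsilon)\mp C\epsilon\big].
$$
For a large absolute constant $C$ it has a fixed sign. Hence $\chi(z+e+\sqrt\sigma c)$ lies between the two values $\chi(\mu_{t+\sigma\pm C\epsilon t})$. By Proposition 1,
$$
\chi(z+e+\sqrt\sigma c)=\chi(\mu_{t+\sigma})+O(\epsilon J(t)).
$$
Taking $\sigma=0$ gives the first claim.

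Fisher information decreases when Gaussian noise is added, so
$$
\sigma\,\Phi(z+e)\ge2\chi(z+e+\sqrt\sigma c)-2\chi(z+e)\ge\sigma\,\Phi(\mu_{t+\sigma})-O(\epsilon J(t)).
$$
Taking $\sigma=\sqrt\epsilon\,t$ gives $t\Phi(z+e)\ge(1-o(1))J(t)$. Finally, $\beta=(1+o(1))\,t\Phi(z+e)$ by Lemma 4.5(a). ∎

Let $\mathcal H_j$ be the closed span of the reduced words whose first letter belongs to $\mathcal A_j=W^*(\mathcal D,z_j)$. These spaces are mutually orthogonal. We now show that the error after a batch update lies almost entirely in $\mathcal H_b=\bigoplus_{j\in b}\mathcal H_j$. This is what allows observations to be reused. The argument is a form of Popa's asymptotic orthogonality [18].

**Lemma 4.7.** *Let $e$ be $L$-admissible at level $t$, let $b$ be a batch of $n$ unused observations, and put $\kappa=nJ(t)$. The error $e^+=e-\frac1{n\beta}\sum_{j\in b}\phi(z_j+e)$ of the update (3) satisfies*
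$$
\|e^+\|_{\rm op}\le\sqrt t\,\big(o(1)+C_{L,\alpha}(\kappa^{-1/2}+\kappa^{-1})\big). \tag{13}
$$
*Moreover, there is $d\in\mathcal H_b$ such that*
$$
\|d\|^2\le(1+o(1))\,t/\kappa,\qquad\|e^+-d\|^2=o(t+t/\kappa). \tag{14}
$$

*Proof.* Put $\phi_j=\phi(z_j+e)$. The element $E_e\phi_j$ does not depend on $j$, and by Lemma 4.5(b),
$$
\|e-\beta^{-1}E_e\phi_j\|_{\rm op}=o(\sqrt t).
$$
The elements $\phi_j-E_e\phi_j$ are centered and free over $W^*(\mathcal D,e)$, with operator norm at most $2\sqrt{Lt}$. By (F3) and Lemma 4.5(c), their sum has operator norm at most $2\sqrt{Lt}+2\sqrt{3n\beta Lt/\alpha}$. Dividing by $n\beta$ and using Lemma 4.6 proves (13).

Expand $\phi_j$ in reduced words over $\mathcal A_j$ and $W^*(\mathcal D,e)$:
$$
\phi_j=E_e\phi_j+d_j+v_j .
$$
Here $d_j\in\mathcal H_j$ collects the words that begin in $\mathcal A_j$. The term $v_j$ collects those that begin in $W^*(\mathcal D,e)$ and contain a letter from $\mathcal A_j$. The $d_j$ are mutually orthogonal, and so are the $v_j$. Also $\|d_j\|^2\le\|\phi_j\|^2=\beta t$. So (14) holds with $d=-\frac1{n\beta}\sum_jd_j$, once we show that $\|v_j\|=o(\|\phi_j\|)$.

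Let $\mathsf L$ be left multiplication by $z_jz_j^*$ and $\mathsf R$ right multiplication by $z_j^*z_j$. These self-adjoint operators commute. Let $\Pi$ be their joint spectral projection on $\{|\mathsf L-\mathsf R|\le\delta\}$.

With $y=z_j+e$ we have $yy^*\phi_j=\phi_j\,y^*y$. Hence $\|(\mathsf L-\mathsf R)\phi_j\|=O(\sqrt t)\|\phi_j\|$, and
$$
\|(1-\Pi)\phi_j\|=O(\sqrt t/\delta)\,\|\phi_j\| .
$$
On the other hand, multiplying $v_j$ on the right by an element of $\mathcal A_j$ does not change the first letter of its words. Multiplying the result on the left by a centered element of $\mathcal A_j$ gives a vector in $\mathcal H_j$, which is orthogonal to $v_j$. So the joint spectral measure of $(\mathsf L,\mathsf R)$ at $v_j$ is a product whose first factor is the law of $z_jz_j^*$. This law has no atoms, so $\|\Pi v_j\|\le\tilde q(\delta)\|v_j\|$, where $\tilde q$ depends only on $\mu$ and $\tilde q(0+)=0$. Therefore
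$$
\|v_j\|^2=\langle\phi_j,v_j\rangle\le\big(\tilde q(\delta)+O(\sqrt t/\delta)\big)\|\phi_j\|\,\|v_j\| .
$$
Take $\delta=t^{1/4}$. ∎

### 4.4 Proof of Theorem 1(a)

To *pad* an error to level $t$ means to add a fresh Gaussian element that brings its squared norm to $t$.

**Proposition 2.** *Fix $K,L\ge1$ and $\varepsilon\in(0,1)$. There are $s_0>0$ and $L'$ with the following property. Suppose that a pilot has an $L$-admissible error $e_0$ at level $s\le s_0$, that $k\ge0$ unused observations are available, and that*
$$
s/K\le t\le s,\qquad t/s+kJ(t)\ge1 .
$$
*Then stages 2 and 3 of the algorithm produce an error that is $L'$-admissible at level $(1+\varepsilon)t$.*

*Proof.* If $(1+\varepsilon)t\ge s$, pad the pilot. Otherwise $1-t/s\ge\varepsilon/2$, so $k\to\infty$ as $s\to0$. Set $\delta=\varepsilon/(4K)$ and
$$
\tau_i=\max\big(s(1+\delta)^{-i},\,(1+\varepsilon)t\big).
$$
Choose $T$ with $(1+\delta)^T\ge K$, and $B\ge T/\delta$. Use batches of size $n=\lfloor k/B\rfloor$. Since $J$ is nondecreasing,
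$$
\kappa_i:=nJ(\tau_i)\ge(1-o(1))(1-t/s)/B .
$$
We show by induction on $i$ that every set $I$ of $B-T+i$ batches yields an $L_i$-admissible error at level $\tau_i$. This error uses only the pilot, the batches in $I$, and auxiliary Gaussians. For $i=0$, take $e_0$.

Let $|I|=B-T+i+1$. For each $b\in I$, apply Lemma 4.7 to the estimate for $I\setminus b$ and the batch $b$. This gives errors $e_b^+$ within distance $o(\sqrt{\tau_i})$ of vectors $d_b\in\mathcal H_b$. The $d_b$ are orthogonal to each other and to $e_0$.

Average the pilot and the updates, with weights proportional to $1/s$ for the pilot and $\kappa_i/\tau_i$ for each update.  The resulting error $e$ satisfies
$$
\|e\|^2\le\frac{(1+o(1))\,\tau_i}{\tau_i/s+|I|\kappa_i}+o(\tau_i).
$$
The denominator is at least
$$
(1+\varepsilon)t/s+(1-\delta-o(1))(1-t/s)\ge1+3\delta-o(1).
$$
Hence $\|e\|^2\le\tau_i/(1+2\delta)$ for small $s$. By (13), $\|e\|_{\rm op}^2\le C\tau_i$, where $C$ depends only on $L_i,K,\varepsilon,\alpha$. Since $\tau_{i+1}\ge\tau_i/(1+\delta)$, padding gives an $L_{i+1}$-admissible error at level $\tau_{i+1}$. The number of rounds does not depend on $s$, and $\tau_T=(1+\varepsilon)t$. ∎

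**The pilot.** Suppose that $\|e\|_{\rm op}^2\le t$. Padding to level $2t$ gives an $L_0$-admissible error, with $L_0$ depending only on $\alpha$. By (13), there are constants $C_0$ and $t_0$ such that, for $t\le t_0$, a batch of size $\lceil C_0/J(t)\rceil$ gives $\|e^+\|_{\rm op}^2\le t/2$.

By (F3), averaging a fixed number of observations gives $\|e\|_{\rm op}^2\le t_0/2$. We then halve repeatedly. By Assumption 2 the batch sizes grow geometrically. So at most $C/J(s)$ observations produce an $L_0$-admissible error at any small level $s$.

**Conclusion.** Let $t_k$ be a solution of $kJ(t_k)=1$. Then $t_k\to0$. Fix $\varepsilon<1/4$ and take $s=Kt_k$. By Assumption 2, $K$ can be chosen independently of $k$ so that $kJ(s)\ge2$ and the pilot uses at most $\varepsilon k$ observations.

Apply Proposition 2 to the remaining $k'\ge(1-\varepsilon)k$ observations, with $t=t_{k'}\in[t_k,s]$. By (2), the final level satisfies
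$$
kJ\big((1+\varepsilon)t_{k'}\big)\le\frac{1+\varepsilon}{1-\varepsilon}.
$$
Each observation enters at most $2^B$ updates.

It remains to return to finite $N$. Replace each bounded function $\phi$ by an odd polynomial that is close to it in $L^2(\mu_y)$, and bounded by $\sup|\phi|+1$ on a large fixed interval. Make these replacements from the last round to the first. Polynomials are continuous for $\|\cdot\|$ on sets bounded in operator norm, so the final error changes by an arbitrarily small amount in $\|\cdot\|$.

The error of the resulting algorithm is a polynomial in the $\mathbf Z_j$ and the auxiliary Gaussian matrices, and does not involve $\mathbf S$. Fact (F1) gives its limit. Renaming $\varepsilon$ completes the proof. ∎

### 4.5 Proofs of Theorems 2 and 1(b)

Give the signal the prior $\mathbf S=\sqrt s\,\mathbf G$. Let $D_N(s)$ be the MMSE, normalized by $1/M$, and put
$$
\mathcal I_N(s)=\frac2{NM}\,I(\mathbf S;\mathbf Y_1,\dots,\mathbf Y_k).
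$$
Clearly $D_N(s)\le\min(s,\mathcal R_{N,k})$. We bound $\mathcal I_N$ from both sides, as in the area arguments of [22].

**Lower bound on the information.** Let $\mathbf O=\sqrt\lambda\,\mathbf S+\mathbf G'$ be an additional observation. Given $\mathbf O$, the signal is Gaussian with variance parameter $\sigma=(1/s+\lambda)^{-1}$. By shift invariance, the MMSE given $(\mathbf O,\mathbf Y)$ is $D_N(\sigma)$. Moreover,
$$
I(\mathbf S;\mathbf Y)\ge I(\mathbf O;\mathbf Y)=I(\mathbf S;\mathbf O)-I(\mathbf S;\mathbf O\mid\mathbf Y).
$$
Apply the I-MMSE relation [21] to both terms and let $\lambda\to\infty$. This gives
$$
\mathcal I_N(s)\ge\int_0^s\frac{\sigma-D_N(\sigma)}{\sigma^2}\,d\sigma. \tag{15}
$$

**Upper bound on the information.** The chain rule gives
$$
I(\mathbf S;\mathbf Y)=\sum_{j=0}^{k-1}\big[h(\mathbf Y_{j+1}\mid\mathbf Y_1,\dots,\mathbf Y_j)-h(\mathbf Z)\big].
$$
Let $\hat{\mathbf S}_j$ be a polynomial estimator based on the first $j$ observations and independent Gaussians, with limiting error $e_j$. The conditional entropy above is at most $h(\mathbf X)$, where $\mathbf X=\mathbf Y_{j+1}-\hat{\mathbf S}_j$.

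Both $\mathbf X$ and $\mathbf Z$ are bi-invariant. By the change of variables to singular values, each has entropy $h(\boldsymbol\gamma)+\mathbb E\log\Delta(\boldsymbol\gamma)$ plus the same constant. For $\mathbf X$, the second moment bound gives $h(\boldsymbol\gamma)\le O(N)$. For each $\eta>0$, (F1) gives $\mathbb E\log\Delta/(NM)\le\chi_\eta(z+e_j)+o(1)$. With Assumption 3,
$$
\limsup_{N\to\infty}\mathcal I_N(s)\le2\sum_{j=0}^{k-1}\big[\chi(z+e_j)-\chi(\mu)\big]. \tag{16}
$$
By upper semicontinuity of $\chi$, (16) also holds for the errors supplied by Proposition 2.

**Proof of Theorem 2.** Combining $\mathbb E[\mathbf S\mid\mathbf Y]$ linearly with $\mathbf O$ shows that
$$
\frac1{D_N(\sigma)}\ge\frac1{D_N(s)}+\frac1\sigma-\frac1s\qquad(\sigma<s).
$$
In particular $D_N$ is nondecreasing. Letting $s\to\infty$ gives $1/D_N(\sigma)\ge1/\mathcal R_{N,k}+1/\sigma$. Insert this in (15), and use (16) with $\hat{\mathbf S}_j=0$:
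$$
\log(1+s/\underline{\mathcal R}_k)\le2k\big[\chi(\mu_s)-\chi(\mu)\big].
$$
The right side is finite, so $\underline{\mathcal R}_k>0$. By (11) it is at most $ks\,\Phi(\mu)$. Let $s\to0$. ∎

**Proof of Theorem 1(b).** For real $j\ge0$, let $\tau(j,\sigma)\in(0,\sigma]$ be the unique solution of
$$
\tau/\sigma+jJ(\tau)=1 .
$$
It decreases in $j$ and increases in $\sigma$. It is also the unique minimizer in
$$
\Psi(j,\sigma)=\min_{\tau>0}\Big[j\Lambda(\tau)+\log\frac\sigma\tau+\frac\tau\sigma-1\Big].
$$
The envelope theorem gives $\partial_j\Psi=\Lambda(\tau)$ and $\partial_\sigma\Psi=(\sigma-\tau)/\sigma^2$. Since $0\le\Psi(j,\sigma)\le j\Lambda(\sigma)$,
$$
\Psi(k,s)=\int_0^k\Lambda(\tau(j,s))\,dj=\int_0^s\frac{\sigma-\tau(k,\sigma)}{\sigma^2}\,d\sigma. \tag{17}
$$

Fix $K\ge4$ and $\eta,\varepsilon\in(0,1)$. Put $s=Kt_k$ and let $k$ be large. If $\tau=\tau(k,\sigma)\le\sigma/2$, then $kJ(\tau)\ge1/2$, and Assumption 2 gives $\tau\ge t_k/K_0^2$. Hence
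$$
\min(\sigma/2,\;t_k/K_0^2)\le\tau(k,\sigma)\le t_k. \tag{18}
$$
For $j\le k$ and $\sigma\le s$, this shows that $\tau(j,\sigma)\ge\sigma/(KK_0^2)$.

Under the prior of variance $\sigma$, the zero estimator has the admissible error $\sqrt\sigma\,c$. Using it as the pilot in Proposition 2 gives, from $j$ observations, an admissible error at level $(1+\varepsilon)\tau(j,\sigma)$. This has two consequences.

First, with $j=k$,
$$
\limsup_{N\to\infty}D_N(\sigma)\le(1+\varepsilon)\,\tau(k,\sigma). \tag{19}
$$
Second, take $\sigma=s$ and write $\tau_j=\tau(j,s)$. By Lemma 4.6 and (11),
$$
2\big[\chi(z+e_j)-\chi(\mu)\big]\le\Lambda(\tau_j)+2\varepsilon J(\tau_j).
$$
Since $kJ(s)\le K$, (16) and (17) give $\limsup_N\mathcal I_N(s)\le\Psi(k,s)+\Lambda(s)+2\varepsilon K$. Comparing with (15) and (17),
$$
\limsup_{N\to\infty}\int_0^s\frac{\tau(k,\sigma)-D_N(\sigma)}{\sigma^2}\,d\sigma\le\Lambda(s)+2\varepsilon K .
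$$
We bound the integral from below on three intervals.

- On $(0,\eta t_k]$, use $D_N(\sigma)\le\sigma$. The contribution is at least $-\Psi(k,\eta t_k)\ge-k\Lambda(\eta t_k)$.
- On $[\eta t_k,s/2]$, use (19) and Fatou's lemma. In the limit, the contribution is at least $-\varepsilon\log(K/\eta)$.
- On $[s/2,s]$, use $D_N\le\mathcal R_{N,k}$. The contribution is at least $(\tau_*-\mathcal R_{N,k})/s$, where $\tau_*=\tau(k,s/2)$.

It follows that
$$
\tau_*-\underline{\mathcal R}_k\le Kt_k\big[\Lambda(s)+2\varepsilon K+\varepsilon\log(K/\eta)+k\Lambda(\eta t_k)\big].
$$
By Assumption 2, $k\Lambda(\eta t_k)\le CkJ(\eta t_k)$ tends to $0$ with $\eta$, uniformly in large $k$. So for fixed $K$, the bracket becomes arbitrarily small if we choose $\eta$, then $\varepsilon$, then $k$. By (18), $\tau_*\ge t_k/K_0^2$. Thus $\underline{\mathcal R}_k\ge(1-o(1))\tau_*$ as $k\to\infty$.

Finally, $kJ(\tau_*)=1-2\tau_*/s\ge1-2/K$. By (2), $\liminf_kkJ(\underline{\mathcal R}_k)\ge1-2/K$. Let $K\to\infty$ and combine with part (a). ∎

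### 4.6 Proof of Corollary 1

In case (a), $J(t)\sim t\Phi(\mu)$ by Proposition 1, and Theorem 1 applies.

In case (b), let $g$ be the Cauchy transform of $\bar\mu_t$. For $\alpha=1$, (F2) reads
$$
g(\zeta)=\int\frac{d\bar\mu(r)}{\omega-r},\qquad\omega=\zeta-tg(\zeta).
$$
Taking imaginary parts gives $\int|\omega-r|^{-2}d\bar\mu\le1/t$.

Put $\ell=t^{1/(1+\nu)}$. An interval of length $l$ has $\bar\mu$-mass $O(l^{1-\nu})$. Use Cauchy–Schwarz where $|r-{\rm Re}\,\omega|\le\ell$, and a dyadic decomposition elsewhere. This gives $|g|\le C\ell^{-\nu}$, and hence $|\omega-\zeta|\le C\ell$.

Now $-{\rm Im}\,g(\zeta)/\pi$ is the Poisson integral of $\bar\mu$ at $\omega$. It is therefore at most $C\,{\rm dist}({\rm Re}\,\omega,\{\pm r_0\})^{-\nu}$. These bounds give
$$
\bar\mu_t(r)\le C\max\big({\rm dist}(r,\{\pm r_0\}),\,\ell\big)^{-\nu}.
$$
Conversely, take $r$ in the half of the given interval nearer to $r_0$, with $|r-r_0|\ge C'\ell$. For a large constant $C'$, the same representation gives $-{\rm Im}\,g(r+i\ell)\ge C^{-1}|r-r_0|^{-\nu}$. Poisson smoothing contracts the $L^3$ norm, so
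$$
\Phi(\mu_t)\asymp\int_\ell^1r^{-3\nu}\,dr .
$$
Thus $J(t)\asymp t\log(1/t)$ for $\nu=1/3$, and $J(t)\asymp t^{2(1-\nu)/(1+\nu)}$ for $\nu>1/3$. Assumption 2 holds, and Theorem 1 gives the rates. ∎

### 4.7 Proof of Theorem 3

Let $r_0$ be an atom of $\mu$. We show that a convex M-estimator is exact in the limiting model. The dual certificate is built by a golfing scheme [20], using Powers' averaging argument [19]. The loss is
$$
\varrho(x)={\rm tr}\,(|x|-r_0)_++\tfrac12{\rm tr}\,x^*x .
$$
Its first term equals $\max_{\|a\|_{\rm op}\le1}\{{\rm Re}\,{\rm tr}\,a^*x-r_0\,{\rm tr}|a|\}$, and the maximum is attained at a function of $x$. Hence $\varrho$ is strongly convex and does not increase under conditional expectations.

Let $P_j$ and $Q_j$ be the spectral projections of $z_jz_j^*$ and $z_j^*z_j$ at $r_0^2$. Put $U_j=P_jz_j/r_0$ if $r_0>0$, and $U_j=0$ otherwise. Let $f(r)=r+\mathbf 1_{r>r_0}+\frac12\mathbf 1_{r=r_0}$ for $r>0$. By the maximum formula, $f(z_j)+x_j$ is a subgradient of $\varrho$ at $z_j$ whenever
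$$
x_j=P_jx_jQ_j,\qquad U_j^*x_j\text{ is self-adjoint},\qquad\|x_j\|_{\rm op}\le\tfrac12. \tag{20}
$$
For every $v$, the element $\mathsf N_j(v)=P_jvQ_j+U_jv^*U_j$ meets the first two conditions. We construct $x_j$ satisfying (20) with $\sum_jx_j=-\sum_jf(z_j)$.

We need one norm bound. Suppose that each $a_j$ is a combination of reduced words beginning and ending in $\mathcal A_j$. Let $\Pi_j$ project onto $\mathcal H_j$. Then $(1-\Pi_j)a_j(1-\Pi_j)=0$, so $a_j=\Pi_ja_j+(1-\Pi_j)a_j\Pi_j$. The $\Pi_j$ are mutually orthogonal, so for $n$ such elements
$$
\Big\|\sum_ja_j\Big\|_{\rm op}\le2\sqrt n\,\max_j\|a_j\|_{\rm op}. \tag{21}
$$

Take $k=3n$ and form three batches. A *piece* is a combination of reduced words whose first letters all lie in one batch, and whose last letters all lie in one batch. By (21), $-\sum_jf(z_j)$ is a sum of three pieces of total operator norm $O(\sqrt n)$.

Write $P_j=\pi_1p_1+\mathring P_j$ and $Q_j=\pi_2p_2+\mathring Q_j$, with $\pi_1,\pi_2>0$ and $\mathring P_j,\mathring Q_j$ centered. Given a piece $v$, choose a batch $b$ that contains neither its first nor its last letters. Then
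$$
\frac1{n\pi_1\pi_2}\sum_{j\in b}\mathsf N_j(v)-v=\frac1{n\pi_1}\sum_{j\in b}\mathring P_jv+\frac1{n\pi_2}\sum_{j\in b}v\mathring Q_j+\frac1{n\pi_1\pi_2}\sum_{j\in b}\big(\mathring P_jv\mathring Q_j+U_jv^*U_j\big).
$$
The right side is a sum of three pieces. Apply (21) to $\sum\mathring P_j$, to $\sum\mathring Q_j$ and to the last sum. Their total operator norm is $O(n^{-1/2})\|v\|_{\rm op}$, which is at most $\frac12\|v\|_{\rm op}$ for large $n$.

Add $\mathsf N_j(v)/(n\pi_1\pi_2)$ to $x_j$ for $j\in b$, and repeat with the negatives of the three new pieces. The process converges geometrically in operator norm. It yields the required sum, with $\|x_j\|_{\rm op}=O(n^{-1/2})$. So (20) holds for large $n$.

The subgradients sum to zero. Hence $x=z_1$ is the unique minimizer of $\sum_j\varrho(z_j-z_1+x)$. Let $\mathcal N$ be generated by $\mathcal D$ and the differences $z_j-z_1$. Since $z_j-z_1+E_{\mathcal N}z_1=E_{\mathcal N}z_j$, the element $E_{\mathcal N}z_1$ is also a minimizer. Therefore $z_1\in\mathcal N$.

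It follows that $z_1$ is a limit in $\|\cdot\|$ of polynomials $P$ in these differences. Their coefficients may be taken real, because all moments are real. By (F1), the estimators $\mathbf Y_1-P(\mathbf Y_2-\mathbf Y_1,\dots,\mathbf Y_k-\mathbf Y_1)$ have arbitrarily small limiting error, uniformly in $\mathbf S$. ∎

## References

1. F. Pourkamali, N. Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.
2. J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. *IEEE Trans. Inf. Theory* 62, 2016.
3. E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
4. F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412.
5. Z. He, Q. Chen, J. Ma, H. Zhang, X. Yuan. Extensive-rank matrix denoising under i.i.d. non-Gaussian noise. arXiv:2611.29179.
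6. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216.
7. D. Jekel. Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. *IMRN*, 2022.
8. Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.
9. I. Ibragimov, R. Has'minskii. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.
10. D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS* 110, 2013.
11. D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields* 166, 2016.
12. D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory, I. *Commun. Math. Phys.* 155, 1993.
13. F. Benaych-Georges. Rectangular random matrices, entropy, and Fisher's information. *J. Operator Theory* 62, 2009.
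14. F. Benaych-Georges. Rectangular random matrices, related convolution. *Probab. Theory Relat. Fields* 144, 2009.
15. B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* 264, 2006.
16. D. Voiculescu. The coalgebra of the free difference quotient and free probability. *IMRN*, 2000.
17. S. Belinschi, T. Mai, R. Speicher. Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *J. Reine Angew. Math.* 732, 2017.
18. S. Popa. Maximal injective subalgebras in factors associated with free groups. *Adv. Math.* 50, 1983.
19. R. Powers. Simplicity of the C\*-algebra associated with the free group on two generators. *Duke Math. J.* 42, 1975.
20. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory* 57, 2011.
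21. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51, 2005.
22. C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* 54, 2008.
23. M. Junge. Embedding of the operator space OH and the logarithmic "little Grothendieck inequality". *Invent. Math.* 161, 2005.

## Appendix A. Reminder on Rectangular Free Probability

Let $\mathcal M$ be a von Neumann algebra with a faithful normal finite trace ${\rm tr}$, which models $\frac1N{\rm Tr}$ on matrices of size $N+M$. It contains complementary projections $p_1,p_2$ with ${\rm tr}\,p_1=1$ and ${\rm tr}\,p_2=1/\alpha$. Put $\mathcal D=\mathbb Cp_1+\mathbb Cp_2$. Rectangular matrices correspond to elements of $p_1\mathcal Mp_2$.

An element is *centered* if its conditional expectation onto $\mathcal D$ vanishes. This is automatic in $p_1\mathcal Mp_2$. Given subalgebras free over $\mathcal D$, a *reduced word* is a product of centered elements, called letters, in which neighbors come from different subalgebras. Reduced words and $\mathcal D$ span a dense subspace of the $L^2$ space of the generated algebra. Words with different sequences of subalgebras are orthogonal. If $\mathcal B,\mathcal A_1,\mathcal A_2,\dots$ are free over $\mathcal D$, then the algebras $W^*(\mathcal B,\mathcal A_j)$ are free over $\mathcal B$.

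**(F1) Asymptotic freeness** ([14], with [15] for the orthogonal group). We may take $\mathcal M$ to be generated by $\mathcal D$ and free elements $z_1,z_2,\dots,c_1,c_2,\dots$ of $p_1\mathcal Mp_2$ with the following property. Let $P$ be a real linear combination of alternating words $X_1X_2^{\intercal}X_3\cdots X_{2l+1}$ in independent copies of $\mathbf Z$ and $\mathbf G$. Then the ESD of $P$ converges in probability to $\mu_{P(z,c)}$, and its expected moments converge. Also $\|c\|_{\rm op}=1+\alpha^{-1/2}$, and $\sqrt a\,c_1+\sqrt{a'}c_2$ has the law of $\sqrt{a+a'}\,c$.

**(F2) Subordination** [16, 17]. If $x$ and $x'$ are free over $\mathcal D$, there is an analytic self-map $\Omega$ of $(\mathbb C^+)^2\subset\mathcal D$ with ${\rm Im}\,\Omega(\zeta)\ge{\rm Im}\,\zeta$ and
$$
E_x(\zeta-\hat x-\hat x')^{-1}=(\Omega(\zeta)-\hat x)^{-1}.
$$
If $x'=\sqrt a\,c$, then $\Omega(\zeta)=\zeta-a\,(g_2/\alpha,\;g_1)$, where $(g_1,g_2)=E_{\mathcal D}(\zeta-\hat x-\hat x')^{-1}$.

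**(F3) Voiculescu's inequality with amalgamation** [23]. If $a_1,\dots,a_n$ are free over a subalgebra $\mathcal B$ and $E_{\mathcal B}a_j=0$, then
$$
\Big\|\sum_ja_j\Big\|_{\rm op}\le\max_j\|a_j\|_{\rm op}+\Big\|\sum_jE_{\mathcal B}(a_ja_j^*)\Big\|_{\rm op}^{1/2}+\Big\|\sum_jE_{\mathcal B}(a_j^*a_j)\Big\|_{\rm op}^{1/2}.
$$
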